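# Doubly Logarithmic Bounds for Mobile Charging with Short-Range Energy Sharing and for Planar Orienteering with Connected Neighborhoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—A charging vehicle need not visit every sensor if sensors can forward energy to one another. The published constant ratio for this problem, JOIN-ME, assumes a battery that pays for a separate round trip to each of the $n$ sensors. We assume only that the battery exceeds the cost of the longest single round trip by a fixed factor. We consider networks with short links, bounded density and comparable charging efficiencies, in which one visit can fill a sensor. For these networks we give a randomized polynomial-time $O((\log\log n)^2)$-approximation that never exceeds the budget. We also rule out ratio $o(\log\log n)$ unless NP has quasi-polynomial-time algorithms. Both bounds come from a geometric problem: given $k$ weighted connected regions in the plane, with arbitrary shapes and overlaps, find a tour of bounded length that meets the most weight. With a factor $1+\varepsilon$ of extra length we achieve ratio $O((\log\log k)^2)$, and the same lower bound holds. The best earlier polynomial-time ratio known to us is $O(\log k)$.**

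***Index Terms*—Mobile Charging, Energy Sharing, Orienteering with Neighborhoods, Approximation Algorithm, Hardness of Approximation**

## I. Introduction

In a wireless rechargeable sensor network, a Wireless Charging Vehicle (WCV) spends one battery on both travel and charging. Energy sharing lets it serve sensors that it does not visit, at the price of transmission loss. Liu et al. [1] formulated the joint choice of route, charges and transfers as the JOIN-ME problem. They state a ratio of $\frac18(1-1/e)$, with a relaxed budget, when the battery exceeds $2\sqrt2\,\alpha nd$. Here $\alpha$ is the travel cost per unit length and the field is a $d\times d$ square. Such a battery can take the WCV to every sensor. The case that motivates sharing, in which it cannot, is left open.

The natural tool for that case is submodular orienteering. Its best known ratios are $O(\log n)$ in polynomial time [4] and $O(\log n/\log\log n)$ in quasi-polynomial time [5]. In general graphs these are nearly optimal [3], [6].

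These algorithms ignore a feature of energy sharing. The sensors that can supply a given sensor at a given cost form, together with their links, a *connected* subset of the plane. We show that connectedness reduces the ratio exponentially, although not to a constant. Our contributions are as follows.

- We give a randomized polynomial-time $O((\log\log k)^2)$-approximation for orienteering with $k$ connected regions in the plane, using $1+\varepsilon$ times the given length (Theorem 2).
- We obtain ratio $O((\log\log n)^2)$ for JOIN-ME, within the budget, on local networks whose sensors are all $\varepsilon$-reachable (Definition 2 and Theorem 3).
- For both problems, under the same restrictions, we exclude constant ratios unless P = NP. We exclude doubly sublogarithmic ratios, meaning $o(\log\log n)$ and $o(\log\log k)$, unless NP has quasi-polynomial-time algorithms (Theorem 1).

The algorithm samples a curve from a linear program, working from coarse scales to fine ones. Suppose that a region lies above the curve. If the curve often comes close to the region, a few randomly placed rectangles will meet it. If the region dips below the median position of the curve, the curve itself is likely to cross it. What remains are places where the curve has exceeded its conditional median many times in a row. Those places are rare enough that we can surround them all.

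## II. Charging Model and Problem Formulation

### A. Charging Model Description

We use the model of [1], with continuous charges. Sensors $s_1,\dots,s_n$ and a base station $o$ lie in the plane, and all input data are rational. Sensor $s_i$ has demand $e_i>0$ and charging efficiency $\eta_i\in(0,1]$.

*a) WCV charging:* The WCV follows a tour of length $L$ through $o$. It gives energy $x_i\in[0,E_{\max}]$ to each sensor $s_i$ at which it stops, and $x_i=0$ elsewhere. The cost is $\alpha L+\sum_i x_i/\eta_i$.

*b) Energy sharing:* Each ordered pair has an efficiency $\eta_{ij}\in[0,1]$, and is a *link* if $\eta_{ij}>0$. The *linear law* of [1] sets $\eta_{ij}=\max\{1-pd_{ij},0\}$ on a given set of pairs, where $d_{ij}$ is the distance, and $\eta_{ij}=0$ elsewhere. Let $\eta^{\max}_{ij}$ be the largest product of efficiencies along a path from $s_i$ to $s_j$, with $\eta_{ii}^{\max}=1$. Transfers $x_{ij}\ge0$ leave $s_j$ with

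$$\hat e_j=x_j+\sum_i\eta^{\max}_{ij}x_{ij}-\sum_i x_{ji},$$

which must be nonnegative.

### B. Problem Formulation

**Definition 1** (JOIN-ME). *Find a plan of cost at most $C_{\max}$ that maximizes the utility $\sum_j\min\{\hat e_j/e_j,1\}$.*

**Definition 2** (Locality and reach). *A network with a given range $R$ is $\kappa$-local if:*

1. *every link has length at most $R$, and every axis-parallel square of side $R$ contains at most $\kappa$ sensors;*
2. *$\max_i\eta_i\le\kappa\min_i\eta_i$;*
3. *$e_i\le E_{\max}$ for all $i$.*

*A sensor is $\varepsilon$-reachable if its distance from $o$ is at most $(1-\varepsilon)C_{\max}/(2\alpha)$.*

Link efficiencies may be arbitrary and asymmetric. Neither the number of hops nor the spread of the demands is restricted.

**Definition 3** (Connected Neighborhood Orienteering, CNO). *A region is a connected finite union of points, segments and polygons. Given $k$ regions $r$ with weights $w_r\ge0$, a point $o$ and a length $\ell$, find a tour through $o$ of length at most $\ell$ that maximizes the total weight of the regions it meets.*

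Logarithms are binary.

### C. Hardness Proof of JOIN-ME

**Theorem 1.** *Unless $\mathrm P=\mathrm{NP}$, neither JOIN-ME nor CNO has a polynomial-time constant-factor approximation. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm has ratio $o(\log\log n)$ for JOIN-ME or $o(\log\log k)$ for CNO.*

*These bounds hold even if the budget may be exceeded by any fixed factor. For JOIN-ME they hold on $8$-local networks with the linear law in which every sensor is $\frac12$-reachable. They extend to randomized algorithms under the corresponding bounded-error assumptions.*

We use Petrank's theorem on bounded three-dimensional matching [7]. For some constants $D\ge2$ and $\delta>0$, the following problem is NP-hard. We are given $3m$ elements and $b\le Dm$ triples, with every element in at least one and at most $D$ triples. We must distinguish two cases:

- **Yes:** some $m$ disjoint triples cover all elements.
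- **No:** every family of disjoint triples misses at least a $\delta$ fraction of the elements.

Assume $m\ge2$ and fix an integer $t\ge2$. Following the recursive composition of Halperin and Krauthgamer [6], consider the tree of words of length at most $t$ whose letters are triples.

A *random group under $v$* is defined recursively. For a leaf it is $\{v\}$. Otherwise, draw a uniform element $x$ and take the union of independent random groups under the children $vS$ with $S\ni x$. A *group* is an outcome at the root.

A group involves at most $D^t$ draws, and it contains any given leaf with probability $m^{-t}$. In the Yes case, the leaves whose letters all belong to the perfect matching meet every group.

**Lemma 1.** *Let $c=\delta/(8+12D^3)$. In the No case, if a set $\mathcal L$ of leaves meets a random group with probability $P$, then*

$$\sum_{v\text{ a nonempty prefix of a word in }\mathcal L}m^{-|v|}\ \ge\ ct^2P/8 .$$

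*Proof:* Let $P(v)$ be the probability that a random group under $v$ meets $\mathcal L$, and let $u(v)=1-\sqrt{1-P(v)}$. We first show that every internal $v$ satisfies

$$\frac1m\sum_S u(vS)\ \ge\ u(v)+c\,u(v)^2. \tag{1}$$

Write $u=u(v)$ and $u_S=u(vS)$, and assume $u>0$. Put $q_x=1-\prod_{S\ni x}(1-u_S)$ and $\bar q=\mathbb E_xq_x$. Then $(1-u)^2=\mathbb E_x(1-q_x)^2$. Hence $\bar q\ge u$ and $\operatorname{Var}q_x\le2(\bar q-u)$. Also

$$\Delta:=\frac1m\sum_Su_S-u=(\bar q-u)+\mathbb E_x\Big[\sum_{S\ni x}u_S-q_x\Big].$$

The bracket is nonnegative, and it is at least $u_Su_{S'}$ for any two distinct triples containing $x$.

Call $S$ large if $u_S\ge u/(2D)$. An element in no large triple has $q_x<u/2$. By Chebyshev's inequality, such elements form a fraction at most $8\Delta/u^2$. The elements in two large triples form a fraction at most $4D^2\Delta/u^2$.

Delete all large triples through elements of the second kind. The remaining large triples are disjoint and miss a fraction at most $(8+12D^3)\Delta/u^2$. This fraction is at least $\delta$, which proves (1).

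Let $\gamma(v)$ be the sum of $m^{|v|-|w|}$ over the prefixes $w$ of words in $\mathcal L$ that equal or extend $v$. Put $A_j=(1+j\sqrt c/2)^2$. We claim that $\gamma(v)\ge A_ju(v)$ when $|v|=t-j$. This is clear at leaves and when $\gamma(v)=0$. Otherwise, induction and (1) give

$$\gamma(v)\ge1+A_{j-1}(u+cu^2)\ge\big(A_{j-1}+2\sqrt{cA_{j-1}}\big)u\ge A_ju .$$

The sum in the lemma is $\frac1m\sum_S\gamma(S)\ge A_{t-1}u(\emptyset)\ge(ct^2/4)(P/2)$. ■

We now draw the groups as connected regions. Set

$$W=6t(3D)^t,\qquad h_j=\frac{m^{-j}}{tW},\qquad y_j=h_1+\dots+h_j .$$

Let $I_\emptyset=[1/3,2/3]$. Divide each $I_v$ into $b$ equal parts, and give their middle thirds to the children of $v$. The intervals at depth $j$ have length $\beta_j=(3b)^{-j}/3\ge2t^2h_j$ and are at least $2\beta_j$ apart.

The *gadget* lies in the square $[0,1]\times[-\frac12,\frac12]$ and has the following parts.

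- The *lanes* are $[0,1]\times\{0\}$ and the segments $I_v\times\{y_{|v|}\}$ with $0<|v|<t$.
- The *hair* of a leaf $v$ is the vertical segment over the midpoint of $I_v$ from height $y_t$ to height $1/4$.
- The *bar* is $[1/3,2/3]\times\{1/4\}$.

Each group gives one region, consisting of the bar and the hairs of its leaves. The weight of the region is the probability of the group. Lanes belong to no region.

Tile each lane by squares of side $\sigma=h_t/(6(3b)^t)$ centered on it. These *lane squares* have disjoint interiors, and the abscissas of all lane ends and hairs are multiples of $\sigma$. Place a copy of the gadget in each lane square, scaling both lengths and weights by $\sigma$. Continue until there are $W$ generations of gadgets, and let $o=(0,0)$.

**Lemma 2.** *In the Yes case, a tour of length at most $4$ meets weight at least $W$. In the No case, every tour through $o$ of length $L$ meets weight $O(LW/t)$.*

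*Proof:* In the Yes case, cross the gadget from left to right. For each child whose letter is in the perfect matching, climb to its lane, cross that lane in the same manner, and descend. For such a child that is a leaf, climb to the foot of its hair and return. This meets every region of the gadget. The vertical length is $\sum_j2m^jh_j=2/W$.

The horizontal length is $1$ and consists of full crossings of lane squares. Replace these crossings recursively. In each generation the crossed gadgets have total side $1$, so they contribute weight $1$ and vertical length $2/W$. With the return to $o$, the total length is $4$.

In the No case, define the *zone* of a gadget as the interior of its square minus its lane squares. Different gadgets have disjoint zones, and $o$ is interior to no gadget. It therefore suffices to treat one gadget, scaled to side $1$. We show that if the tour has length $\lambda$ in its zone, then it meets weight $O(\lambda W/t)$ of that gadget's own regions.

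If the tour meets the bar, then $\lambda\ge1/8$ and the bound holds. Otherwise put $\rho=t^2h_t\le\beta_t/2$.

Consider the hairs met at height at least $y_t+\rho$, and choose one such meeting point on each. The open disks of radius $\rho$ around these points are disjoint and lie in the zone. Thus there are at most $\lambda/\rho$ such hairs. They account for weight at most $m^{-t}\lambda/\rho=\lambda W/t$.

Let $\mathcal L$ be the set of leaves whose hairs are met lower down. For $|v|=j\ge1$, let $K_v=I_v\times[y_j,y_t+\rho]$. The *moat* of $v$ consists of the points whose $\ell_\infty$-distance from $K_v$ lies strictly between $h_j/4$ and $h_j/2$.

Each lane is contained in $K_v$ or is at distance at least $h_j$ from it. Hence the moat lies in the zone. The moats are also disjoint: the moat of a proper descendant of $v$ is within $h_j/4$ of $K_v$, and siblings at depth $j$ are at least $2\beta_j>h_j$ apart.

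The tour crosses the moat of every nonempty prefix of a word in $\mathcal L$. By Lemma 1,

$$\lambda\ge\frac1{4tW}\cdot\frac{ct^2P}{8}.$$

So the remaining weight $P$ is $O(\lambda W/t)$. ■

*Proof of Theorem 1:* Lemma 2 gives a gap of $\Omega(t)$ for CNO, and the gap survives any constant increase in length. The instance has size $m^{2^{O(t)}}$. A constant $t$ gives the first claim. Taking $t=\lceil\log\log m\rceil$ gives quasi-polynomial size and $\log\log k=O(t)$, which proves the second.

For JOIN-ME, let $Q\le m^{2^{O(t)}}$ be a common denominator of all coordinates and weights, and put $R=1/(10k^2Q)$. Translate the $i$th region by $(iR,iR)$. Place a sensor at each of its points in $R\mathbb Z^2$, and link consecutive sensors of that region in both directions. Different regions now use different horizontal lines and different vertical lines. Hence a square of side $R$ contains at most $8$ sensors.

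Set $p=1/(2n)$, so that every simple path has efficiency at least $1/2$. The bar of region $r$ carries at least $Qw_r$ sensors. Give exactly $Qw_r$ of them demand $1/(2n)$, and give all other sensors demand $n^2$. Finally, set $E_{\max}=n^2$, $\eta_i=\alpha=1$ and $C_{\max}=6$. The network is $8$-local and all sensors are $\frac12$-reachable.

Detours of total length at most $1$ convert meetings with the original regions into stops at their sensors, and conversely. In the Yes case, a tour of length at most $5$ and one unit of energy give utility at least $QW$. In the No case, a plan of cost $O(1)$ has utility $O(QW/t)+1$. Since $n\le m^{2^{O(t)}}$, both claims follow as before. ■

## III. Approximation Algorithm

The algorithm has two parts. Section III-A reduces JOIN-ME to a procedure ROUTE$(o,\ell)$ for CNO. Section III-B describes that procedure, which always returns a tour through $o$ of length $O(\ell)$.

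### A. Energy Sharing Strategy

Fix $\kappa$ and $\varepsilon\in(0,1)$, and let $K=K(\kappa)$ be a sufficiently large constant. Put

$$\ell=\frac{\varepsilon C_{\max}}{K\alpha},\qquad Z=\min\Big\{\frac{\varepsilon C_{\max}\min_i\eta_i}{2},\ \frac{\kappa\ell E_{\max}}{R}\Big\}.$$

For each $j$, fix a tree of most efficient paths directed toward $s_j$. For a threshold $\theta\ge e_j$, the *basin* of $s_j$ consists of the sensors $s_i$ with $e_j/\eta^{\max}_{ij}\le\theta$, together with their tree links drawn as segments. The efficiency $\eta_{ij}^{\max}$ does not decrease as $s_i$ moves along the tree toward $s_j$. Hence a basin is a region.

**Algorithm 1: Charging and Sharing**

For each $\varepsilon$-reachable sensor $s_i$, form the following plans. Return the best plan found, or the empty plan if there is none.

1. Stop only at $s_i$ and charge it with $\min\{E_{\max},\varepsilon C_{\max}\eta_i\}$. Fill sensors from it in increasing order of $e_j/\eta_{ij}^{\max}$.
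2. If $\ell\ge R$, do the following for every finite value $\theta=e_j/\eta^{\max}_{i'j}$.
   - Run ROUTE$(s_i,\ell)$ on the basins, with unit weights. Suppose its tour $\Gamma$ meets $k'\ge1$ basins. In each of them choose an *entry sensor* within distance $R$ of $\Gamma$.
   - Each of the $k'$ corresponding sensors $s_j$ requests delivered energy $\frac{e_j}2\min\{1,Z/(\theta k')\}$.
   - Give every sensor a common stock of $E_{\max}/2$. Process the requests one at a time. A request starts at its entry sensor and draws from the stock there. Whenever a stock is exhausted, the request moves one link toward $s_j$. On reaching $s_j$, it takes the remainder directly, outside the stock.
   - Charge each sensor with the amount drawn there. Join the entry sensors to $\Gamma$ and add all links leaving exhausted sensors. Traverse this network twice, and add a round trip from $o$ to $s_i$.

### B. Route Planning Strategy

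*a) Normalization:* Discard the regions farther than $\ell/2$ from $o$. Assume $k\ge16$ by adding regions of weight zero. Let $H=\lceil\log k\rceil$. Scale and translate so that $\ell=2^H$ and $o$ is the center of the *root square* $[0,2^H]^2$. Dyadic squares are those of its quadtree, down to side $1$.

Put $\Lambda=64$, and attach a horizontal segment of length $9\Lambda$ to every region. A tour meeting the enlarged regions can be extended to meet the originals at cost $O(k)=O(\ell)$. Here and in Sections IV-A to IV-C, distances and diameters use the $\ell_\infty$ norm.

*b) Pieces:* We describe horizontal pieces. Vertical pieces are obtained by exchanging the coordinates. A *piece* of size $s\in\{1,2,4,\dots,2^H\}$ consists of:

- an *origin*, which is a dyadic square of side at least $s$;
- a dyadic interval $I$ of length $s$;
- two *gates* of the form $\{x\}\times[is/H,(i+1)s/H]$ with $i\in\mathbb Z$, one at each end $x$ of $I$, whose centers differ in height by at most $7s$;
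- a possibly empty set of *owned* dyadic squares of side $s$, all contained in the *box* $B=I\times[y-\Lambda s,y+\Lambda s]$.

Here $y$ is the height of the center of the left gate, and we call it the *height* of the piece. The *fence* of the piece is the boundary of $I\times[y-4\Lambda s,y+4\Lambda s]$. If its origin has side $s$, the piece is *initial*, and it must own exactly its origin.

A *split* of a piece $P$ of size $s\ge2$ consists of two *halves* and zero or more initial pieces, all of size $s/2$. The halves keep the origin and orientation of $P$ and lie over the two halves of $I$. They share their middle gate, and their outer gates are halves of the gates of $P$. The squares owned by members of the split must be distinct quarters of squares owned by $P$.

A split has $O(1)$ members, and a piece has $H^{O(1)}$ splits. The height of a half differs from that of $P$ by at most $4s$, so its box lies in the box of $P$.

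A *hierarchy* starts with an initial piece for the root square and splits every piece down to size $1$. Its *cost* is the total size of its initial pieces. An initial piece and its iterated halves form a *strand*.

By induction, each dyadic square has at most one owner in a hierarchy. In particular, no piece occurs twice. We consider only the $2^{O(H)}$ pieces obtainable from the root by splits.

*c) Linear program:* Divide the $H+1$ sizes into $O(\log H)$ *blocks*, each of at most $\lceil H/\log H\rceil$ consecutive sizes. A *node* is a sequence $(P_1,\omega_1,P_2,\dots,P_j)$ within one block. Here $P_1$ has the top size of the block, $\omega_i$ is a split of $P_i$, and $P_{i+1}\in\omega_i$.

A node $u$ inherits the attributes of its last piece, written $s(u)$, $I(u)$, $y(u)$ and $B(u)$. Its *ancestors* are the nodes that are prefixes of it, including itself. The nodes of each block thus form a forest. There are $2^{O(H)}H^{O(H/\log H)}=k^{O(1)}$ nodes.

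For a split $\omega$ of $u$, the *successors* of $(u,\omega)$ are the sequences $(u,\omega,P)$ with $P\in\omega$. If $u$ has the bottom size of its block, they are the one-term sequences $(P)$ instead.

For a region $r$, let $s_r\ge1$ be the largest size with $\operatorname{diam}r>8\Lambda s_r$. Let $\mathcal N_r$ consist of the nodes in the block of $s_r$ that own a square meeting $r$. This set is closed under taking ancestors.

Introduce a variable $f_r(v)$ for each $v\in\mathcal N_r$ of the bottom size of that block. Let $z_r$ be the sum of these variables. For other nodes $u$ of the block, let $f_r(u)$ be their sum over descendants of $u$. Let $f_r(u,\omega)$ be their sum over descendants through $\omega$.

With all variables nonnegative, and $c_0$ the constant of Lemma 4, solve

$$
\begin{aligned}
\max\ &\textstyle\sum_rw_rz_r\\
\text{s.t. }&\textstyle\sum_{s(u)=2^H}\pi_u=1,\qquad \sum_{u\text{ initial}}s(u)\pi_u\le c_02^H,\\
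&\textstyle\pi_u=\sum_\omega\pi_{u\omega}\quad\text{for }s(u)\ge2,\\
&\textstyle\pi_v=\sum_{(u,\omega)\text{ with successor }v}\pi_{u\omega}\quad\text{for }s(v)<2^H,\\
&f_r(u)\le\pi_u,\qquad f_r(u,\omega)\le\pi_{u\omega},\qquad z_r\le1 .
\end{aligned}\tag{2}
$$

*d) Sampling:* Discard the nodes and splits of value zero. Every remaining node $u$ with $s(u)\ge2$ independently draws a split $\omega$ with probability $\pi_{u\omega}/\pi_u$. Draw a root node according to $\pi$ and follow successors. The nodes reached are *sampled*, and they form a hierarchy. No piece occurs twice, so $u$ is sampled with probability exactly $\pi_u$.

Let $a$ be a node and $J\subseteq I(a)$ a dyadic interval whose size is in the block of $a$. Given that $a$ is sampled, let $Y_J$ be the height of the sampled node over $J$ in the same strand. Let $\mu(a,J)$ be a median of this conditional distribution. It can be computed from $\pi$.

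Now let $a$ be an ancestor of $v$ in the same strand, and put $J=I(v)$. The *departure sequence* from $a$ to $v$ starts at $a_0=a$. Its next term $a_{i+1}$ is the first node $w$ after $a_i$ on the path to $v$, including $v$, such that

$$|y(w)-\mu(a_i,J)|>2\Lambda s(w). \tag{3}$$

The sequence ends when there is no such node. A step is *up* if $y(a_{i+1})>\mu(a_i,J)$, and *down* otherwise.

Put $N=\lceil2\log(H+1)\rceil$. Call $v$ *extreme* if some departure sequence to $v$ begins with $N$ up steps or with $N$ down steps.

**Algorithm 2: ROUTE$(o,\ell)$**

1. Solve (2) and sample a hierarchy.
2. Draw every sampled gate. For each sampled piece of size $1$, join the centers of its gates. Join the left gate of each initial piece to the left gate of the piece that created it, or to $o$ for the root piece.
3. Draw the fence of every sampled node that is initial or extreme.
4. Toss an independent coin for each sampled node, and draw its fence on success. The success probability is $1/\lceil\log H\rceil$ at the bottom size of a block and $1/H$ elsewhere.
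5. Traverse the drawing twice and cut the traversal into arcs of length at most $\ell$. Keep the arc meeting the most weight, join its ends to $o$, and extend it to the original regions.
6. Repeat the random steps $O(k\log^2H)$ times and return the best tour.

## IV. Theoretical Analysis

### A. Analysis for Route Structure

We first show that (2) is a relaxation of CNO. In this subsection a *graph* is the graph of a $6$-Lipschitz function over an interval of either axis. Its *width* is the length of that interval.

**Lemma 3.** *Let $A$ be a walk in the integer lattice with $|A|$ edges and diameter $D(A)$. There is a family of graphs with integer widths at most $D(A)$ and total width at most $2|A|-D(A)$ that has the following property. For every vertex $z$ of $A$ and every $0<s\le D(A)$, some graph of width at least $s$ passes within distance $s$ of $z$.*

*Proof:* We use induction on $|A|$, with the empty family when $|A|=0$. Assume that the diameter is attained horizontally. Reversing $A$ if necessary, assume that a leftmost vertex precedes a rightmost one. Starting from that leftmost vertex, let $a_x$ be the first vertex with abscissa $x$.

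Choose a maximal set of integer abscissas, containing both extremes, such that the polygonal line $G$ through the corresponding $a_x$ has slopes of absolute value at most $6$. The two extremes alone satisfy this condition. Cut $A$ at the chosen vertices, and consider consecutive chosen abscissas $x<x'$.

- If $x'=x+1$, delete the last edge of the subwalk between them. Let $g$ be the number of edges deleted in this way.
- If $x'-x\ge2$, inserting $\lfloor(x+x')/2\rfloor$ would create a slope above $6$ in absolute value on an interval of length at least $(x'-x)/3$. So the subwalk has diameter greater than $2(x'-x)$. In particular, it is not all of $A$.

Together with the initial and final portions, we obtain subwalks $A_i$ shorter than $A$. They contain all its vertices, and each has an end on $G$. Moreover,

$$\sum_i|A_i|=|A|-g,\qquad\sum_iD(A_i)\ge2(D(A)-g).$$

Take $G$ together with the families for the $A_i$. The total width is at most

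$$D(A)+2(|A|-g)-2(D(A)-g)=2|A|-D(A).$$

For $z\in A_i$, use induction if $D(A_i)\ge s$, and use $G$ otherwise. ■

**Lemma 4.** *For an absolute constant $c_0$, some hierarchy of cost at most $c_02^H$ owns every unit square met by an optimal tour. Consequently, the value of (2) is at least the optimum of CNO.*

*Proof:* The optimal tour meets $O(2^H)$ unit squares. Their boundaries, together with the horizontal line through $o$ inside the root square, support a lattice walk of length $O(2^H)$ and diameter $2^H$ that visits all their corners. Apply Lemma 3 to this walk. Extend each graph so that its width is a power of two, and put the graphs in a pool.

Process the widths $s=2^H,\dots,1$. Accept a graph of width $s$ if its distance from every graph accepted so far exceeds $s$. Otherwise return its two halves to the pool, or discard it if $s=1$. The accepted graphs have three properties:

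- Their total width is $O(2^H)$.
- Any two are farther apart than the smaller of their widths.
- For each size $s$, every vertex of the walk is within $8s$ of an accepted graph of width at least $s$.

For the last property, take the nearby point supplied by Lemma 3. It lies either on an accepted graph of width at least $s$ or on a rejected graph of width $s$. A rejected graph of width $s$ has diameter at most $6s$ and is within $s$ of an accepted graph that is at least as wide.

Call a dyadic square *active* if it contains a unit square met by the tour. For each active square $Q$ of side $s$, choose an accepted graph $G(Q)$ of width at least $s$ within $8s$ of $Q$. Call $Q$ a *start* if it is the root or if $G(Q)$ differs from the choice for its parent.

For a start other than the root, these two graphs are within $26s$ of each other. The narrower one therefore has width between $s$ and $26s$, and it lies within $18s$ of $Q$. Charge $Q$ to it. Each graph is charged by $O(1)$ squares, none of side larger than its width. Hence the starts have total side $O(2^H)$.

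For each start $Q_0$, extend the function of $G(Q_0)$ to a $6$-Lipschitz function $g$ on $\mathbb R$. Create a strand with origin $Q_0$ and the orientation of this graph. Its gate of size $s$ at abscissa $x$ has index $\lfloor Hg(x)/s\rfloor$. These gates are nested as required and satisfy the bound $7s$.

Assign each active square $Q$ to the strand of the smallest start containing it. Its owner is the piece of that strand over the projection of $Q$. Let $x$ be the left end of this projection. Every point of $Q$ has height within $6\cdot9s+9s=63s$ of $g(x)$, so $Q$ lies in the box of its owner. Starts other than the root enter as initial pieces in the split of their parent's owner. This defines the required hierarchy.

Let $\pi$ be its indicator vector. For each region $r$ met by the tour, choose a unit square containing a meeting point. Set $f_r(v)=1$, where $v$ owns the ancestor of that square at the bottom size of the block of $s_r$. This is a feasible solution of (2). ■

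### B. Analysis for Route Length

In each strand, join the segments of the size-$1$ pieces by vertical segments inside the gates. The result is a path $F$, monotone in the abscissa, that spans the interval of the initial piece. For every piece $u$ of the strand, $F$ meets both gates of $u$. It also meets every vertical line over $I(u)$ at a point of $B(u)$.

Every fence contains the gates of its piece. It follows that the drawing is connected. It also contains $o$ and lies within distance $O(\ell)$ of $o$.

**Lemma 5.** *The drawing has expected length $O(\ell)$.*

*Proof:* At any one size, the sampled pieces have total size at most the cost of the hierarchy. Thus $\sum_{s(u)=s}\pi_us(u)\le c_0\ell$ for each $s$.

The gates, and the coin fences of probability $1/H$, contribute $O(\ell/H)$ at each of the $H+1$ sizes. The other coin fences contribute $O(\ell/\log H)$ in each of the $O(\log H)$ blocks. The size-$1$ segments, the connections and the initial fences contribute $O(\ell)$.

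It remains to count extreme nodes. Condition on a node $a$ being sampled, and fix $J$. Reveal the nodes of its strand over $J$ in decreasing order of size. The departures (3) are stopping times for this process.

Boxes are nested, so an up step from $a_i$ forces $Y_J>\mu(a_i,J)$. Given $a_i$, this has probability at most $1/2$. The same holds for down steps. Hence $a$ makes the sampled node over $J$ extreme with probability at most $2^{1-N}$. Summing over $a$ and $J$ gives

$$\sum_{v\text{ extreme}}\pi_vs(v)\le2^{1-N}(H+1)\sum_a\pi_as(a)\le2c_0\ell .\qquad■$$

### C. Analysis for Visiting Probability

Fix a region $r$, and say that it is *hit* if the drawing meets it. If $s(u)\le s_r$ and $r$ has a point on or inside the fence of $u$, then $r$ meets that fence. This is because $r$ is connected and too large to fit inside.

Say that $r$ is *over* $u$ if it has a point of one of the following kinds:

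- a point with abscissa in $I(u)$ that is higher than $B(u)$;
- a point directly above a gate of $u$.

Define *under* symmetrically. If $r$ meets $B(u)$ and $s(u)\le s_r$, connectedness shows that $r$ meets a gate of $u$, is over $u$, or is under $u$.

**Lemma 6.** *Let $u$ and $v$ be sampled nodes of one strand. If $r$ meets $B(u)$, is over $u$ and is under $v$, then $r$ is hit.*

*Proof:* Suppose that $r$ is not hit. The initial piece of the strand is fenced and its box contains $B(u)$. Thus $r$ lies strictly inside this fence, and so inside the open vertical strip spanned by $F$.

Every vertical line in the strip meets $F$ in a point or a segment. Since $r$ avoids $F$, being over $u$ gives a point of $r$ above $F$. Being under $v$ gives a point below $F$. But $F$ separates the strip, which contradicts the connectedness of $r$. ■

Call $u\in\mathcal N_r$ *good* if $s(u)\le s_r$ and

$$\Pr[r\text{ is hit}\mid u\text{ is sampled}]\ge1/4 .$$

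Call $u\in\mathcal N_r$ *live* if $s(u)\le s_r$ and none of its ancestors is good. Initial and extreme nodes are always fenced, so they are never live. The following lemma is the main step.

**Lemma 7.** *Every outcome of the sampling contains $O((2H)^N)$ live nodes.*

*Proof:* The region meets $O(1)$ dyadic squares of side $s_r$, and each has at most one owner. It therefore suffices to count the live descendants of one live node $a_0$ of size $s_r$. They all belong to the strand of $a_0$, since no live node is initial. The region does not meet a gate of $a_0$, so by symmetry we may assume that it is over $a_0$.

Let $a$ be a live descendant of $a_0$, possibly $a_0$ itself. Consider a dyadic interval $I\subseteq I(a)$ whose size is in the same block. Let $w'$ be the sampled node of the strand over $I$. Let $\mathcal E_I$ be the event that $r$ has a point with abscissa in $I$ and height at most $y(w')+4\Lambda|I|$. Call $I$ *near* for $a$ if $\Pr[\mathcal E_I\mid a\text{ is sampled}]\ge1/2$.

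*Claim 1: Fewer than $H$ intervals are near for $a$.*

If $\mathcal E_I$ occurs and $w'$ is fenced, then $r$ is hit. Indeed, either the point is on or inside the fence, or $r$ is under $w'$ and Lemma 6 applies with $a_0$.

Suppose there are $H$ near intervals, and let $T\le H$ count those whose events occur. Given the hierarchy, the coins ensure a hit with probability at least

$$1-(1-1/H)^T\ge(1-1/e)\,T/H .$$

Given that $a$ is sampled, $\mathbb ET\ge H/2$. The probability of a hit is therefore greater than $1/4$. So $a$ is good, a contradiction.

Now fix a live descendant $v$ of $a_0$. Put $J=I(v)$, and let $a_0,\dots,a_j$ be the departure sequence to $v$. All nodes on the path from $a_0$ to $v$ are live.

*Claim 2: $j<N$.*

Suppose the step from $a_i$ to $w=a_{i+1}$ is down. The region has a point in $B(v)\subseteq B(w)$. Its abscissa is in $J$, and its height is at most

$$y(w)+\Lambda s(w)<\mu(a_i,J)-\Lambda|J| .$$

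Given that $a_i$ is sampled, $Y_J\ge\mu(a_i,J)$ with probability at least $1/2$. In that event $r$ is under the sampled node over $J$, so it is hit by Lemma 6. This makes $a_i$ good, a contradiction. All steps are therefore up. Since $v$ is not extreme, $j<N$.

*Claim 3: If $w$ lies on the path from $a_i$ to $v$ and does not satisfy (3), then $I(w)$ is near for $a_i$.*

The region meets $B(w)$, so it has a point over $I(w)$ of height at most $\mu(a_i,J)+3\Lambda s(w)$. Given $a_i$, we have $Y_J\ge\mu(a_i,J)$ with probability at least $1/2$. By nesting of boxes, the sampled node $w'$ over $I(w)$ then has $y(w')\ge\mu(a_i,J)-\Lambda s(w)$. Thus $\mathcal E_{I(w)}$ occurs.

By nesting, $a_i$ itself does not satisfy (3). So Claim 3 applies to the parent of $a_{i+1}$, and $I(a_{i+1})$ is half of an interval near for $a_i$. Likewise, $I(v)$ is near for $a_j$.

Within one outcome and one strand, an interval determines its node. By Claim 1, there are at most $2H$ choices for each $a_{i+1}$ and at most $H$ final choices for $v$. By Claim 2, the number of possible $v$ is at most $\sum_{j<N}(2H)^jH\le(2H)^N$. ■

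**Lemma 8.** *Each region $r$ is hit with probability $\Omega(z_r/\log^2H)$.*

*Proof:* Write $f=f_r$ and $z=z_r$, and assume $z>0$. On each path of $\mathcal N_r$ from the top of the block to its bottom, mark the first good node. If there is none, mark the last node. The marked nodes are the *terminals*.

No terminal is a proper ancestor of another, and $\sum_tf(t)=z$. Each terminal has size $s_r$ or has a live parent. By Lemma 7, an outcome contains at most $M=O((2H)^N)$ terminals. Note that $\log M=O(\log^2H)$.

For a good terminal set $\xi_t=1$. For any other terminal, let $\xi_t$ be $\lceil\log H\rceil$ times the indicator that its coin succeeds. Define

$$X=\sum_t\frac{f(t)}{\pi_t}\,\mathbf 1[t\text{ is sampled}]\,\xi_t .$$

A sampled terminal whose coin succeeds causes a hit. Hence $\mathbb E[X\mathbf 1_{\rm hit}]\ge z/4$. We bound $\mathbb EX^2$ by considering three kinds of pairs.

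*Equal terminals.* Since $f(t)\le\pi_t$, these contribute at most $z\lceil\log H\rceil$.

*Terminals in different trees of the block.* Condition on the set of sampled top nodes. The trees are then independent, and the tree of a sampled top node $a$ contributes $f(a)/\pi_a\le1$ to the expectation of $X$. Only $O(1)$ top nodes in $\mathcal N_r$ can be sampled together, because $r$ meets $O(1)$ squares of that size. These pairs contribute $O(\sum_af(a))=O(z)$.

*Distinct terminals in one tree.* They can both be sampled only if their paths separate at different successors $v,v'$ of a common pair $(u,\omega)$. The pairs separating there contribute

$$\sum_{v\ne v'}\frac{f(v)f(v')}{\pi_{u\omega}} .$$

Let $\nu(v)$ be the largest number of terminals at or below $v$ in an outcome containing $v$. Call one successor with the largest $\nu$ *heavy* and the others *light*. Since $f(u,\omega)\le\pi_{u\omega}$, the displayed sum is at most $2\sum_{v\text{ light}}f(v)$.

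The draws below different successors are independent, so $\nu(u)\ge\sum_v\nu(v)$. A light successor therefore has $\nu(v)\le\nu(u)/2$. The path to any terminal contains at most $\log M$ light successors. Hence these pairs contribute at most $2z\log M$ in total.

Altogether $\mathbb EX^2=O(z\log^2H)$. By the Cauchy–Schwarz inequality, $\Pr[\text{hit}]\ge(z/4)^2/\mathbb EX^2$. ■

### D. Approximation Ratio Analysis

**Theorem 2.** *Let $\mathrm{OPT}$ be the optimum of a CNO instance. ROUTE runs in polynomial time and returns a tour through $o$ of length $O(\ell)$. With probability at least $2/3$, this tour meets weight $\Omega(\mathrm{OPT}/(\log\log k)^2)$. For every fixed $\varepsilon>0$, the same guarantee can be achieved in polynomial time with length at most $(1+\varepsilon)\ell$.*

*Proof:* The program (2) has polynomial size. The length bound holds because the drawing lies within $O(\ell)$ of $o$.

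Let $V$ be the weight met by one drawing, and let $A$ be its number of arcs in Step 5. Lemmas 4 and 8 give $\mathbb EV=\Omega(\mathrm{OPT}/\log^2H)$. Lemma 5 gives $\mathbb EA=O(1)$. Assume $\mathrm{OPT}>0$ and put $\tau=\mathbb EV/(2\mathbb EA)$.

The outcomes with $V<\tau A$ contribute at most half of $\mathbb EV$. Each retained region can be met by a feasible tour, so $V\le k\,\mathrm{OPT}$. Thus $V\ge\tau A$ with probability $\Omega(1/(k\log^2H))$. In that event the best arc meets weight at least $\tau$. Step 6 raises the success probability to $2/3$, and $\log H=O(\log\log k)$.

For the last claim, put $\ell'=\varepsilon\ell/K'$ for a large constant $K'$. Some arc of the optimal tour of length at most $\ell'$ meets weight $\Omega(\varepsilon\,\mathrm{OPT})$. This arc lies on a tour of length at most $4\ell'$ through a point $o'$ of a grid of spacing $\ell'$, where $o'$ is within $\ell/2+\ell'$ of $o$.

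Run ROUTE$(o',4\ell')$ for each of the constantly many such grid points, add the round trip from $o$, and keep the best result. Its length is $\ell+O(\ell')\le(1+\varepsilon)\ell$. ■

**Theorem 3.** *Fix $\kappa$ and $\varepsilon\in(0,1)$. On $\kappa$-local networks, Algorithm 1 runs in polynomial time and returns a plan of cost at most $C_{\max}$. With probability at least $2/3$, its utility is*

$$\Omega\big(\mathrm{OPT}_\varepsilon/(\log\log n)^2\big),$$

*where $\mathrm{OPT}_\varepsilon$ is the best utility of a feasible plan that stops only at $\varepsilon$-reachable sensors.*

If all sensors are $\varepsilon$-reachable, then $\mathrm{OPT}_\varepsilon$ is the true optimum. In any case it is at least the optimum for budget $(1-\varepsilon)C_{\max}$.

*Proof:* There are polynomially many choices of $s_i$ and $\theta$, so the running time is polynomial.

*Feasibility.* The round trip to $s_i$ costs at most $(1-\varepsilon)C_{\max}$, so the plans of Step 1 are feasible.

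In Step 2, each sensor supplies at most $E_{\max}/2$ from its stock and at most $e_j/2\le E_{\max}/2$ to its own request. The charging limit is therefore respected. Energy drawn anywhere in a basin costs at most $\theta$ per unit of utility, so at most $Z/2$ is drawn in total. The charging cost is at most $\varepsilon C_{\max}/4$.

At most $Z/E_{\max}\le\kappa\ell/R$ stocks are exhausted, and each sensor has at most $4\kappa$ outgoing links. Since $\ell\ge R$, only $O(\kappa\ell/R)$ sensors lie within $R$ of $\Gamma$. The network in Step 2 is connected, contains every charged sensor, and has length $O(\kappa^2\ell)$. For large $K$, traversing it twice costs at most $\varepsilon C_{\max}/2$. The plan is feasible.

*Utility.* Take a plan attaining $\mathrm{OPT}_\varepsilon>0$. Decompose its transfers into paths and cycles. No cycle gains energy, and no path from $s_i$ to $s_j$ is more efficient than $\eta^{\max}_{ij}$. We may therefore assume that all useful energy goes directly from a stop to its consumer, and that no demand is exceeded. Utility is then a sum of contributions from the stops.

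Cut the tour into $O(K/\varepsilon)$ arcs of length at most $\ell/2$. The set $X$ of stops on some arc contributes $V_0=\Omega(\mathrm{OPT}_\varepsilon)$.

If $\ell<R$, then $|X|\le\kappa$, and some stop contributes at least $V_0/\kappa$. Step 1 gives that stop at least an $\varepsilon$ fraction of its original charge and distributes it optimally. This yields utility at least $\varepsilon V_0/\kappa$.

Suppose now that $\ell\ge R$. Then $|X|\le\kappa\ell/R$, so the total charge at $X$ is at most

$$\min\{C_{\max}\max_i\eta_i,\ \kappa\ell E_{\max}/R\}\le2\kappa Z/\varepsilon .$$

Put $c_j=\min_{s_i\in X}e_j/\eta^{\max}_{ij}$. Omitting sensors with infinite $c_j$, define

$$V=\max\Big\{\sum_ju_j:\ \sum_jc_ju_j\le Z,\ 0\le u_j\le1\Big\}.$$

Scaling down the contribution of $X$ shows that $V\ge\varepsilon V_0/(2\kappa)$.

Let $\theta$ be the $\lceil V/2\rceil$th smallest $c_j$. The sensors preceding it in this order contribute less than $V/2$ to the maximum. All others cost at least $\theta$ per unit, so $Z/\theta\ge V/2$.

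For any $s_i\in X$, a tour through $s_i$ of length at most $\ell$ visits $X$. It meets at least $V/2$ of the basins for $\theta$. By Theorem 2, with probability at least $2/3$ the corresponding call returns $k'=\Omega(V/(\log\log n)^2)$. The resulting plan has utility

$$\tfrac12\min\{k',Z/\theta\}=\Omega\big(\mathrm{OPT}_\varepsilon/(\log\log n)^2\big).\qquad■$$

## V. Related Work

Constant ratios for collecting charging rewards without sharing were obtained by Liang et al. [13]. The analysis of JOIN-ME in [1] uses the bicriteria greedy method of Zhang and Vorobeychik [2].

For general submodular orienteering, Chekuri and Pál [3] gave a logarithmic ratio in quasi-polynomial time, which Ghuge and Nagarajan [5] improved by a doubly logarithmic factor. Belgi and Nutov [4], building on Hajiaghayi and Yun [19], recently obtained a logarithmic ratio in polynomial time. These results give the best earlier bounds for CNO that we know. They apply to arbitrary groups and, unlike Theorem 2, need no extra length.

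Orienteering with points in the plane has an approximation scheme [14]. Most guarantees for neighborhoods concern the different objective of visiting every region. For connected regions they include a logarithmic ratio [15], and constant ratios for equal diameters [16] or disjoint regions [17]. Safra and Schwartz [18] proved constant-factor hardness results for that objective. Bounding rectangles, which we use as fences, are a familiar device in this literature.

Several other ingredients have precedents. The gates play the role of Arora's portals [10]. Rounding a linear program over a dynamic program follows Chalermsook et al. [12], and was applied to geometric neighborhoods by Antoniadis et al. [11]. Lemma 8 adapts the tree rounding analysis of Garg, Konjevod and Ravi [8]. Lemmas 3 and 4 give an elementary decomposition in the spirit of the corona decompositions of David and Semmes [9]. Lemma 1 follows the composition idea of [6]. The new steps are the median argument of Lemmas 5–7 and the lane construction of Lemma 2.

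## VI. Conclusion

On local networks whose sensors are all $\varepsilon$-reachable, the best polynomial-time ratio for JOIN-ME is $(\log\log n)^{\Theta(1)}$, unless NP has randomized quasi-polynomial-time algorithms. The same holds for planar orienteering with connected neighborhoods when a factor $1+\varepsilon$ of extra length is allowed.

We have not determined the exponent, which lies between $1$ and $2$. The algorithm needs the slack $\varepsilon$. Its running time is a polynomial of large degree, and we report no experiments. The lower bound uses a prescribed set of links, as the model permits. It leaves open whether a constant ratio is possible when every pair of sensors within range is linked.
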